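\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When Does Misinformation Pay? A Short Proof for Signaling Games with a Receiver That Estimates the Source}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In Bayesian persuasion, a sender may do strictly better with a randomized policy than with any deterministic one. For a finite source and a receiver that maximizes the probability of identifying it, Kaz{\i}kl{\i}, Gezici and Y\"uksel characterized when this happens in three theorems. These concern the cases in which the best deterministic policy is fully revealing, noninformative (with a unique most likely symbol), or quantized (with distinct prior probabilities). In this paper, we prove all three by one elementary argument, which consists of one inequality and one perturbation. The argument shows that, for a source with $M$ symbols, a deterministic policy with a unique most likely symbol in each bin is optimal among all policies if and only if $M$ explicit inequalities hold. For the same receiver, we also give short proofs of their algorithmic solution and of their theorem on continuous sender payoffs.
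\end{abstract}

\section{Introduction and Related Works}

When a sender and a receiver have the same objective, the sender loses nothing by disclosing all that it observes \cite{Blackwell1953}. When their objectives differ, a sender that can commit to its policy may prefer to quantize its observation, or to mix observations at random. This is the Bayesian persuasion problem of Kamenica and Gentzkow \cite{KamGen2011}.

Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY2026} study this problem for a receiver that tries to identify a finite source. Their main result \cite[Theorems~6--8]{KGY2026} tells when randomization improves on the best deterministic policy, and each of its three cases has its own proof. The fully revealing case calls on a reduction to finitely many posteriors, obtained from the Krein--Milman theorem and a null space argument. The noninformative case merges posteriors iteratively. The quantized case applies the noninformative case to each bin and then moves probability along a basis of posteriors. We know of no other proof of this result. Here we derive all three cases from a single test, which needs none of these steps and no duality theorem.

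The ideas behind the test have well-known precedents. Splitting off a small amount of probability, without changing the receiver's other decisions, is the argument of \cite[Proposition~2]{KamGen2011} for improving on a noninformative policy. Kamenica and Lin \cite{KamLin2025} perturb partitions in a similar way, in showing that commitment is generically valuable exactly when randomization is. Certifying optimality by a linear upper bound on the sender's payoff is the price function method of Dworczak and Martini \cite{DwoMar2019} and Dworczak and Kolotilin \cite{DwoKol2024}. For a general receiver, that method requires finding the prices and checking them at every posterior. In our setting the prices can be read off the candidate policy, and the check reduces to one inequality per action. These inequalities have the form of the dual constraints in uncapacitated facility location \cite{Erlenkotter1978}.

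Further related to this paper, Deori and Kulkarni \cite{DeoKul2024} give a linear program for a receiver that wants to recover the source. Lipnowski and Mathevet \cite{LipMat2017} restrict persuasion problems to extreme posteriors. The level set decomposition that we use for this purpose in Appendix~\ref{app:algorithm} is the one that defines the Lov\'asz extension \cite{Lovasz1983}.

\section{Problem Formulation}

We work in the setting of \cite[Section~IV-B]{KGY2026}. The source $X$ takes values in $\mathcal{X}=\{0,1,\dots,M-1\}$ with probabilities $\pi_x>0$. (A symbol of probability zero is never observed and never chosen by the receiver, so it can be deleted.) The sender commits to an encoding policy, which is a conditional distribution of a finitely valued message given $X$. The receiver sees the message and chooses $Y\in\mathcal{X}$ to maximize $P(Y=X)$, breaking ties in favor of the sender. The sender maximizes $\mathbb{E}[u(X,Y)]$, where $u:\mathcal{X}\times\mathcal{X}\to\mathbb{R}$ is arbitrary.

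\begin{definition}
A \emph{deterministic} policy partitions $\mathcal{X}$ into bins $B_0,\dots,B_{n-1}$ and announces the bin containing $X$. It is \emph{fully revealing} if $n=M$ and \emph{noninformative} if $n=1$. It is \emph{tie-free} if every bin has a unique most likely symbol.
\end{definition}

\begin{definition}
\emph{Randomization is required} if some policy gives the sender strictly more than every deterministic policy.
\end{definition}

This is the sense in which \cite{KGY2026} proves that an equilibrium involves a randomized encoder. An optimal policy always exists, and $M$ messages suffice for it, by Theorem~\ref{thm:algorithm} below.

{\bf Contributions.}
\begin{itemize}
\item In Theorem~\ref{thm:test}, we show that a tie-free deterministic policy is optimal among all policies if and only if $M$ explicit inequalities hold. The conditions of \cite{KGY2026} for the noninformative and quantized cases range over exponentially many posteriors.
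\item In Theorems~\ref{thm:full}--\ref{thm:quant}, we deduce \cite[Theorems~6--8]{KGY2026} under their original hypotheses. The whole proof of this main result is in Appendices~\ref{app:test} and~\ref{app:three}.
\item In Theorems~\ref{thm:algorithm} and~\ref{thm:continuous}, we give independent short proofs of \cite[Theorems~5 and~4]{KGY2026}. We do not treat the extensions to other receivers mentioned in the remarks of \cite{KGY2026}.
\end{itemize}

\section{Preliminaries}

We describe a message $m$ by the unnormalized vector
\[
q_m(x)=P(X=x,\ \text{message}=m).
\]
These vectors are nonnegative and sum to $\pi$. Conversely, any finite family of nonnegative vectors with sum $\pi$ comes from the policy $P(m\,|\,x)=q_m(x)/\pi_x$.

A \emph{mode} of a vector is an index of a largest entry. On seeing $m$, the receiver chooses the mode of $q_m$ that is best for the sender. The sender's payoff is therefore $\sum_m v(q_m)$, where
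\begin{equation}
v(q)=\max_{y\text{ a mode of }q}\ \sum_x q(x)u(x,y).
\label{eq:v}
\end{equation}
We have $v(tq)=tv(q)$ for $t\geq0$. On probability vectors, $v$ is the function denoted by $u^{s,*}$ in \cite{KGY2026}.

For nonempty $A\subseteq\mathcal{X}$, let $\one_A$ be its indicator vector and let $Q_A=\one_A/|A|$. The vectors $Q_A$ are the \emph{critical posteriors} of \cite{KGY2026}. The modes of $Q_A$ are exactly the elements of $A$.

\section{Properties of Equilibrium Behavior}

\subsection{A Test for the Optimality of a Deterministic Policy}

Fix a deterministic policy $\gamma$. Let $x_i\in B_i$ be the receiver's decision for the bin $B_i$, and write $d(x)=x_i$ for $x\in B_i$. With $t^+=\max\{t,0\}$, define
\begin{align}
\ell(q)&=\sum_x q(x)\,u(x,d(x)),\\
c(x,y)&=u(x,y)-u(x,d(x)),\\
\Delta_y&=c(y,y)+\sum_{x\neq y}c(x,y)^+.
\end{align}
The function $\ell$ is linear, and the payoff of $\gamma$ is $\ell(\pi)$. The number $c(x,y)$ is the sender's gain when the symbol $x$ leads to the action $y$ instead of $d(x)$.

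\begin{theorem}\label{thm:test}
For a tie-free deterministic policy $\gamma$, the following are equivalent:
\begin{enumerate}
\item[(a)] Some policy gives the sender strictly more than $\gamma$.
\item[(b)] $\Delta_y>0$ for some $y\in\mathcal{X}$.
\item[(c)] $v(Q_A)>\ell(Q_A)$ for some nonempty $A\subseteq\mathcal{X}$.
\end{enumerate}
For any $A$ as in (c), $\gamma$ can be improved by changing the encoding of the symbols in $A$ only. If $\gamma$ is optimal among deterministic policies, then every such $A$ has at least two elements.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\begin{remark}
To induce the action $y$, the sender must put some mass of the symbol $y$ into a message. Each unit of this mass gains $c(y,y)$ and can carry along at most one unit of every other symbol. The sender takes along only the symbols on which it gains, so $\Delta_y$ is the best return per unit.
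\end{remark}

\subsection{Explicit Conditions for Randomization}

The next three theorems form the main result of \cite{KGY2026}. In the first, a \emph{pairwise randomization} is a randomized policy that reveals every symbol outside some pair.

\begin{theorem}[{\cite[Theorem~6]{KGY2026}}]\label{thm:full}
Let full revelation be optimal among deterministic policies. Randomization is required if and only if some pairwise randomization improves on full revelation.
\end{theorem}

\begin{theorem}[{\cite[Theorem~7]{KGY2026}}]\label{thm:noninf}
Let the noninformative policy be optimal among deterministic policies, and let $\pi_0>\pi_x$ for all $x\neq0$. Randomization is required if and only if, for some $A$ with $|A|\geq2$,
\begin{equation}
\sum_x u(x,0)Q_A(x)<v(Q_A).
\label{eq:noninf}
\end{equation}
\end{theorem}

For the quantized case, let $R_x=Q_{\{x,d(x)\}}$ for $x\in\mathcal{X}$. Thus $R_{x_i}$ is the point mass at $x_i$, and every other $R_x$ is uniform on $x$ and the decision of its bin. Since $\one_{\{x\}}=2R_x-R_{d(x)}$, these $M$ vectors form a basis of $\mathbb{R}^M$. It is the basis used in \cite[Theorem~8]{KGY2026}.

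\begin{theorem}[{\cite[Theorem~8]{KGY2026}}]\label{thm:quant}
Let $\pi_0>\dots>\pi_{M-1}$, and let the policy with bins $B_0,\dots,B_{n-1}$, $n\geq2$, and decisions $x_0,\dots,x_{n-1}$ be optimal among deterministic policies. Randomization is required if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] For some $i$ and some nonempty $A\subseteq B_i$,
\[
\sum_x u(x,x_i)Q_A(x)<v(Q_A).
\]
\item[(ii)] For some $A$ that meets at least two bins,
\[
\sum_x\alpha_xv(R_x)<v(Q_A),\quad\text{where }Q_A=\sum_x\alpha_xR_x.
\]
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of Theorems~\ref{thm:full}--\ref{thm:quant}]
See Appendix~\ref{app:three}.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:quant} uses the strict ordering of the prior only to know that the policy is tie-free. Equal probabilities are therefore allowed, except at the top of a bin.
\end{remark}

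\begin{remark}
We neither use nor reprove \cite[Lemmas~3--5]{KGY2026}, which concern the separate question of which deterministic policy is best. The conditions of Lemma~4 there, which test single symbols and pairs, are in fact not sufficient. Take $\pi=(0.4,0.3,0.2,0.1)$, $u(1,1)=-2$, $u(2,1)=3$, $u(3,1)=6$, and $u=0$ elsewhere. All those conditions hold, yet the bins $\{0\}$ and $\{1,2,3\}$ yield $0.6$, while the noninformative policy yields $0$. The statements of \cite[Theorems~6--8]{KGY2026} are not affected.
\end{remark}

\subsection{Computing the Equilibrium Solution}

\begin{theorem}[{\cite[Theorem~5]{KGY2026}}]\label{thm:algorithm}
For every prior, the sender's optimal payoff is attained. It equals the largest value of $\sum_{j=1}^M\alpha_jv(Q_{A_j})$ over linearly independent critical posteriors $Q_{A_1},\dots,Q_{A_M}$ and weights $\alpha_j\geq0$ with $\sum_j\alpha_jQ_{A_j}=\pi$.
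\end{theorem}
\begin{proof}
See Appendix~\ref{app:algorithm}.
\end{proof}

This finite maximum is the quantity computed by \cite[Algorithm~1]{KGY2026}.

\subsection{Continuous Sender Payoffs}

\begin{theorem}[{\cite[Theorem~4]{KGY2026}}]\label{thm:continuous}
If $v$ is continuous on the probability simplex, then either full revelation is optimal for every prior, or the noninformative policy is optimal for every prior.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:continuous}.
\end{proof}

\section{Binary and Ternary Examples}

\subsection{Binary Setting}

Let $M=2$ and $\pi_0>\pi_1$. Put $a=u(0,1)-u(0,0)$ and $b=u(1,0)-u(1,1)$. Both deterministic policies are tie-free. For full revelation, $(\Delta_0,\Delta_1)=(b^+,a^+)$, so it is optimal exactly when $a\leq0$ and $b\leq0$. For the noninformative policy, $(\Delta_0,\Delta_1)=(0,a^+-b)$, so it is optimal exactly when $b\geq a^+$. Hence randomization is required exactly when $a>b^+$; compare \cite[Corollary~1]{KGY2026}.

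\subsection{Ternary Setting}

The tie-free hypothesis cannot be dropped from Theorem~\ref{thm:test}. Let $M=3$ with a uniform prior, $u(0,1)=1$, $u(2,1)=u(2,2)=-2$, and $u=0$ elsewhere. The noninformative policy leads to the action $0$ and has payoff $0$, with $\Delta_1=1>0$. However, every policy satisfies $P(X=2,Y=0)\leq P(X=0,Y=0)$, and therefore
\[
P(X=0,Y=1)\leq P(X=0,Y\neq0)\leq P(X=2,Y\neq0).
\]
Its payoff $P(X=0,Y=1)-2P(X=2,Y\neq0)$ is thus at most $0$. So (b) holds while (a) fails.

\section{Conclusion}

For a receiver that estimates a finite source, we have shown that the three randomization criteria of \cite{KGY2026} are instances of one test: a tie-free deterministic policy is optimal exactly when $\Delta_y\leq0$ for every action $y$. When a bin has several most likely symbols, these inequalities remain sufficient, since the proof of (a)$\Rightarrow$(b) does not use the tie-free hypothesis, but they need not be necessary.

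\appendix

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:test}

\emph{(a)$\Rightarrow$(b).} Suppose that $\sum_mv(q_m)>\ell(\pi)$ for some policy. Since $\ell(\pi)=\sum_m\ell(q_m)$, some message vector $q$ has $v(q)>\ell(q)$. Let $y$ be the receiver's action for this message. Then $0\leq q(x)\leq q(y)$ for all $x$, so
\[
0<v(q)-\ell(q)=\sum_xq(x)c(x,y)\leq q(y)\Delta_y .
\]

\emph{(b)$\Rightarrow$(c).} Let $A=\{y\}\cup\{x:c(x,y)>0\}$. Since $y$ is a mode of $\one_A$,
\[
v(\one_A)-\ell(\one_A)\geq\sum_{x\in A}c(x,y)=\Delta_y>0 .
\]

\emph{(c)$\Rightarrow$(a).} For each $x\in A$, send one common new message with probability $\epsilon/\pi_x$, and otherwise follow $\gamma$. The new message has vector $\epsilon\one_A$. The old messages have as vectors the restrictions of $\pi-\epsilon\one_A$ to the bins. Since $\gamma$ is tie-free, their decisions are unchanged for small $\epsilon>0$. The payoff is then
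\[
\ell(\pi-\epsilon\one_A)+v(\epsilon\one_A)
=\ell(\pi)+\epsilon\big(v(\one_A)-\ell(\one_A)\big)>\ell(\pi).
\]
Only the symbols in $A$ are encoded differently.

Finally, if $A=\{y\}$ satisfies (c), then $c(y,y)>0$, so $y\neq d(y)$. Moving $y$ to a bin of its own changes no other decision and gains $\pi_yc(y,y)>0$. Hence $\gamma$ is not optimal among deterministic policies. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:full}--\ref{thm:quant}}\label{app:three}

In each theorem, the given policy is tie-free and optimal among deterministic policies. So randomization is required exactly when the equivalent conditions of Theorem~\ref{thm:test} hold.

\emph{Theorem~\ref{thm:full}.} Here $c(y,y)=0$, so (b) says that $c(x,y)>0$ for some $x\neq y$. Then $A=\{x,y\}$ satisfies (c), because $v(\one_A)-\ell(\one_A)\geq c(x,y)$, and the resulting improvement is a pairwise randomization. Conversely, an improving pairwise randomization gives (a).

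\emph{Theorem~\ref{thm:noninf}.} Here $d\equiv0$, so \eqref{eq:noninf} is the inequality in (c), and any set satisfying it has at least two elements.

\emph{Theorem~\ref{thm:quant}.} Condition (i) is (c) for the sets contained in one bin, so the claim is true when (i) holds. Suppose that (i) fails. Then $v(R_x)\leq\ell(R_x)$ for every $x$. Equality holds, because $d(x)$ is a mode of $R_x$ and this action yields $\ell(R_x)$. By linearity, $\sum_x\alpha_xv(R_x)=\ell(Q_A)$. Thus (ii) is (c) for the remaining sets. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

Let $q\neq0$ be a message vector with action $y$. Let $t_1>\dots>t_k$ be its distinct positive entries, and let $t_{k+1}=0$. With $S_j=\{x:q(x)\geq t_j\}$, we have $q=\sum_j(t_j-t_{j+1})\one_{S_j}$. Every $S_j$ contains $y$, so \eqref{eq:v} gives
\[
v(q)\leq\sum_j(t_j-t_{j+1})\,v(\one_{S_j}).
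\]
Splitting every message in this way does not lower the payoff. The sender's problem therefore has the same value as the linear program
\[
\max\Big\{\sum_A\alpha_Av(Q_A):\ \alpha\geq0,\ \sum_A\alpha_AQ_A=\pi\Big\},
\]
each feasible point of which is a policy. The singletons show that this program is feasible and that its constraint matrix has rank $M$. Its feasible set is bounded, since the constraints imply $\sum_A\alpha_A=1$. A linear program in standard form with these properties has an optimal basic feasible solution, that is, an optimum that vanishes outside $M$ linearly independent columns \cite[Chapter~2]{BerTsi1997}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

Let $h(x,y)=u(x,y)-u(x,x)$. If $y\in A$, then $y$ is the unique mode of $(1-t)Q_A+t\one_{\{y\}}$ for $0<t<1$. Letting $t\to0$, continuity gives $v(Q_A)=\sum_xQ_A(x)u(x,y)$. Hence $\sum_{x\in A}h(x,y)$ is the same for all $y\in A$.

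Taking $A=\{x,y\}$ gives $h(x,y)=h(y,x)$. Taking $A=\{x,y,z\}$, with three distinct elements, then gives $h(z,x)=h(z,y)$. So $h$ equals a constant $\kappa$ off the diagonal, and the payoff of any policy is
\[
\mathbb{E}[u(X,X)]+\kappa\,P(Y\neq X).
\]
The error probability $P(Y\neq X)=1-\sum_m\max_xq_m(x)$ lies between $0$ and $1-\max_x\pi_x$. Full revelation attains the first value, and the noninformative policy attains the second. The former is therefore optimal if $\kappa\leq0$, and the latter if $\kappa\geq0$. \hfill$\square$

\end{document}
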